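\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Perfect Tracking by Extremum Seeking Through\\ Unknown Stable Linear Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the stable linear actuators through which extremum seeking (ES) can track an arbitrary time-varying optimum with vanishing error. The actuator is unknown, multivariable and possibly infinite-dimensional, and its impulse response has a finite first moment. The cost has a Lipschitz gradient, is strongly convex about a bounded minimizer, and drifts at bounded speed. Only its value is measured, without noise. We construct one ES algorithm, tuned by two numerical bounds, that tracks perfectly through every such actuator that is minimum phase and has no dead time. Its input stays below any prescribed unbounded nondecreasing envelope. Both conditions are necessary for perfect tracking with sublinearly growing inputs, even for a controller that knows the actuator and measures the optimum. What a model adds is speed. With a model and unrestricted inputs, every convergence rate is attainable if and only if there is no dead time. Without a model, no deterministic algorithm guarantees any given rate on the whole class. The design learns an approximate inverse of the actuator one octave at a time, by an exhaustive search whose tests are too weak to spoil the tracking.
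\end{abstract}

\section{Introduction}

Extremum seeking (ES) optimizes a process from measurements of its performance alone \cite{KW,survey}. When the optimum moves, ES with constant gains and frequencies guarantees convergence only to a neighborhood of it \cite{GDEZ}. The classical way to improve tracking is to build a model of the motion into the controller \cite{K2000}. For smooth time-invariant gradient algorithms, such a model is even necessary for exact tracking \cite{BV}. Yilmaz, Diagne and Krstic \cite{YDK} proposed a different route. They let the gains and frequencies grow, so that any motion of bounded speed looks frozen on the time scale of the algorithm. Their later work \cite{YDK2} treats flatter costs, divergent optima and prescribed-time convergence.

In these tracking results the algorithm sets the velocity of the decision variable directly. A physical process is reached through an actuator, and this is where the method meets its main difficulty. The usual treatment of unknown dynamics is to probe slowly \cite{KW}, whereas perfect tracking probes ever faster. Every lag of the actuator, however small, eventually falls inside the probing band.

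Several designs probe a dynamic plant quickly. The scheme of \cite{MM} seeks a fixed optimum using prior information on the high-frequency behavior of the plant. Delays and partial differential equations are compensated from a known model in \cite{FKKO,OK}, and \cite{GD} avoids the model of a diffusion process by a sensor placement that fixes the phase. For moving optima, the closest result we know is \cite{WTP}, which obtains practical tracking for unknown single-input nonlinear plants of relative degree one. When the tracking error itself is measured, adaptive control makes it arbitrarily small for finite-dimensional minimum-phase plants \cite{MD}, and funnel control drives it to zero for plants of known relative degree \cite{BIR}. To our knowledge, perfect tracking from cost measurements has not been obtained for actuators of unknown relative degree, or for those that have none, such as the heat equation.

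In this paper, we settle the question for stable linear actuators whose impulse response has a finite first moment. We assume noise-free measurements, known bounds on the data, and conditions on the cost that follow from the global version of those in \cite{YDK}. The main result is a single ES algorithm that tracks perfectly through \emph{every} minimum-phase actuator of this class without dead time. It needs no order, relative degree, control direction or parametrization, and its input may grow as slowly as desired. Conversely, a controller that knows the actuator and sees the optimum needs the same two conditions if its input grows sublinearly. We also show that a model and unrestricted inputs permit any convergence rate when there is no dead time, and that no rate can be guaranteed without a model. The main result is an existence theorem: its search is exhaustive, and we make no claim of practical efficiency.

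The obstacle in the proof is that the actuator must be learned at ever higher frequencies, while only finitely many large transients are allowed. We therefore write an approximate inverse of the actuator as a Haar series and learn each term once. The loop built from the earlier terms holds the plant slightly off the optimum, where the cost acts as a displacement sensor, and candidates for the next term are tested there. Increasing the speed to freeze the drift is the idea of \cite{YDK}. Searching a dense set of controllers goes back to \cite{Mar}, widening the bandwidth by identification in closed loop to \cite{LAKM}, and testing all sign patterns to worst-case identification \cite{TDT}. Good candidates exist by a theorem of Nyman \cite{Nyman}. Our necessity proof adapts the classical constraints imposed by delays and unstable zeros \cite{SBG}.

Section \ref{sec_prelim} recalls the facts on convolution that we need, and Section \ref{sec_ps} poses the problem. Sections \ref{sec_free} and \ref{sec_rate} give the designs without and with a model. The converse results are in Section \ref{sec_limits}, followed by examples in Section \ref{sec_ex} and conclusions in Section \ref{sec_conc}. Two lemmas are proved in the Appendix.

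\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $e_i$ for the coordinate vectors, and $\mathbb{R}^+=[0,\infty)$. Signals are extended by zero to negative times. The symbols $\|f\|_1$, $\|f\|_\infty$ and $\mathrm{Lip}(f)$ denote $\int|f|$, $\sup|f|$ and the Lipschitz constant. Integrals without limits are over $\mathbb{R}^+$. The averaging kernel $\phi_\tau$ equals $1/\tau$ on $[0,\tau)$ and zero elsewhere.

\section{Preliminaries}\label{sec_prelim}

An \emph{actuator} is an $n\times m$ matrix $g$, $m\ge n$, of finite real Borel measures on $\mathbb{R}^+$. Its response and transfer function are
\begin{align}
(g*u)(t)=\int_{[0,t]}g(d\tau)\,u(t-\tau),\qquad G(s)=\int e^{-s\tau}g(d\tau).
\end{align}
We write $|g|$ for its total variation measure. Minors of $g$ are computed with convolution as the product.

\begin{definition}
A scalar measure is \emph{delayed} if it vanishes on $[0,D)$ for some $D>0$. The actuator has \emph{dead time} if all its $n\times n$ minors are delayed. It is \emph{minimum phase} if $G(s)$ has rank $n$ whenever $\mathrm{Re}\,s\ge0$.
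\end{definition}

We use the following result of \cite{Nyman}; see also \cite[Sec.~4.7]{Dales}.

\begin{theorem}\label{thm_nyman}
Let $\mathcal I$ be an ideal of the complex convolution algebra $L^1(\mathbb{R}^+)$. Suppose that the Laplace transforms of its elements have no common zero with $\mathrm{Re}\,s\ge0$, and that there is no $D>0$ such that all its elements vanish almost everywhere on $[0,D]$. Then $\mathcal I$ is dense in $L^1(\mathbb{R}^+)$.
\end{theorem}

Let $\mathcal F$ be the set of continuous, piecewise linear filters $q:\mathbb{R}\to\mathbb{R}^{m\times n}$ with compact support in $\mathbb{R}^+$, finitely many rational breakpoints, and rational values at the breakpoints. This set is countable and dense in $L^1(\mathbb{R}^+;\mathbb{R}^{m\times n})$.

\section{Problem Statement}\label{sec_ps}

The plant is
\begin{align}
\theta(t)=\theta_0(t)+(g*u)(t),\qquad y(t)=J(\theta(t),t), \label{plant}
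\end{align}
where $u\in\mathbb{R}^m$ is the input and $y\in\mathbb{R}$ is the only measurement. The signal $\theta_0$ collects the free response and disturbances. The cost $J$, its minimizer $\theta^*(t)$, and $\theta_0$ are unknown. We write $\tilde\theta=\theta-\theta^*(t)$. Two numbers $L,M\ge1$ are known for which the following hold.

\begin{assumption}\label{A1}
For each $t$, the function $J(\cdot,t)$ has an $L$-Lipschitz gradient on $\mathbb{R}^n$, and $\tilde\theta^T\nabla J(\theta,t)\ge|\tilde\theta|^2/L$ for all $\theta$.
\end{assumption}

\begin{assumption}\label{A2}
The signals $\theta^*$ and $\theta_0$ are bounded by $L$ and are $L$-Lipschitz. Moreover, $|J(\theta^*(t),t)|\le L$, and $|J(\theta,t)-J(\theta,s)|\le M|t-s|$ for $|\theta|\le50L^3$.
\end{assumption}

\begin{assumption}\label{A3}
The actuator satisfies $\int(1+\tau)\,|g|(d\tau)\le L$.
\end{assumption}

Assumption \ref{A1} implies
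\begin{align}
|\nabla J(\theta,t)|\le L|\tilde\theta|,\qquad \frac{|\tilde\theta|^2}{2L}\le J(\theta,t)-J(\theta^*(t),t)\le\frac{L|\tilde\theta|^2}{2}. \label{quad}
\end{align}
Every cost that satisfies the assumptions of \cite{YDK} on $\mathbb{R}^n$ satisfies Assumptions \ref{A1} and \ref{A2} for some $L,M$. The plant of \cite{YDK} is the case $G=I$, with $\dot u$ as the update rate.

A \emph{seeker} is a deterministic causal map from $y$ to $u$ for which, under these assumptions, the closed loop has a unique solution on each interval $[0,T]$, with $u$ Lipschitz and $u(0)=0$. The objective is \emph{perfect tracking}, that is, $\tilde\theta(t)\to0$ as $t\to\infty$. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Actuator & Input & Necessary and sufficient condition & Rate\\ \hline
Unknown & $u(t)=o(t)$ & minimum phase and no dead time & none can be guaranteed\\ \hline
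Known & unrestricted & no dead time & any prescribed rate\\ \hline
\end{tabular}
\caption{Conditions for perfect tracking under Assumptions \ref{A1}--\ref{A3}.}
\label{tab}
\end{table}

Both designs use the same elementary ES loop, which produces a velocity command $w\in\mathbb{R}^n$. Fix a speed $W$ and a step length $h$, and put $a=Wh$. A \emph{step} with direction $c$, $|c|\le1$, holds $w=Wc$ for a time $h$. It is \emph{idle} if $c=0$. A \emph{cycle} consists of $N=2n+1$ steps with directions
\begin{align}
e_1,\ -e_1,\ \dots,\ e_n,\ -e_n,\ -\hat\gamma/|\hat\gamma|, \label{cycle}
\end{align}
where $a\hat\gamma_i$ is the increment of $y$ over the step with direction $e_i$. The last step is idle if $\hat\gamma=0$. Lemma \ref{lem_cycle} shows that cycles reduce the error to order $a$ if $W$ is large and
\begin{align}
\Big|\theta(t)-\theta(s)-P\int_s^tw\Big|\le\mu a\qquad\text{for }0\le t-s\le h, \label{H}
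\end{align}
where $\mu$ is small and $P$ is an invertible matrix that need not be known. The design problem is to filter $w$ so that \eqref{H} holds with ever smaller $a$.

\section{Model-Free ES Design}\label{sec_free}

The seeker of this section learns its filter while it tracks. Its properties are stated in our main theorem.

\begin{theorem}\label{thm_main}
Let $\Gamma:\mathbb{R}^+\to\mathbb{R}^+$ be nondecreasing and unbounded. There is a seeker, depending only on $n,m,L,M$ and $\Gamma$, with the following property. For every plant \eqref{plant} that satisfies Assumptions \ref{A1}--\ref{A3} and whose actuator is minimum phase and has no dead time,
\begin{align}
\theta(t)-\theta^*(t)\to0,\qquad y(t)-J(\theta^*(t),t)\to0,
\end{align}
and $|u(t)|+|\dot u(t)|\le\Gamma(t)$ for almost every $t$.
\end{theorem}

\begin{proof}
The seeker is constructed in nine steps.

\textbf{Step 1: Parameters and Haar decomposition.} Let $K=4L$, and take $\mu_0$ and $R$ from Lemma \ref{lem_cycle}. Define
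\begin{gather}
N_1=\lceil2L^2K^2(R+3)\rceil,\qquad Q=LK(N_1+R+2),\qquad B=2R+N_1+2N+2,\nonumber\\
\mu=\min\Big\{\mu_0,\frac1{2K(N_1+2)}\Big\},\qquad \eta=\frac{\mu}{32Q},
\end{gather}
and, for $k\ge0$,
\begin{gather}
a_k=\frac{2^{-k/3}}{KB},\qquad W_k=\frac{2^{k/3}}{\eta}\max\{2L+2,MKB\},\qquad h_k=\frac{a_k}{W_k},\nonumber\\
\epsilon_k=\frac{2^{-k/3}\eta}{500n^2},\qquad \tau_k=\frac{\mu\epsilon_{k+1}h_k}{48KQ}.
\end{gather}
These choices give
\begin{align}
L+1\le\eta W_k/2,\qquad M\le\eta W_ka_k,\qquad \tau_{k+1}=\tau_k/2. \label{par}
\end{align}
Let $\psi_0=\phi_{\tau_0}$, let $\psi_j=\phi_{\tau_j}-\phi_{\tau_{j-1}}$ for $j\ge1$, and let $\chi_j=\operatorname{sgn}\psi_j$. All these functions are supported in $[0,\tau_0]$, and
$\|\psi_j\|_1=\int\psi_j\chi_j=1$, $\|\chi_j\|_1\le2\tau_j$.

The seeker will find filters $q_0,q_1,\ldots\in\mathcal F$ such that the matrices $P_j=\int(g*q_j)\chi_j$, which it never learns, satisfy
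\begin{align}
|P_0|\le3L,\quad |P_0^{-1}|\le K,\qquad \|g*q_j-P_j\psi_j\|_1\le4n^2\epsilon_j,\qquad |P_j-P_{j-1}|\le3n\epsilon_j, \label{goal}
\end{align}
the last inequality being required for $j\ge1$. Put $P=P_0$ and $\kappa_k=q_0+\dots+q_k$. We have $\sum_{j\ge0}2^{-j/3}<5$ and
\begin{align*}
\sum_{j=0}^kP_j\psi_j=P\phi_{\tau_k}+\sum_{j=1}^k(P_j-P_{j-1})(\phi_{\tau_k}-\phi_{\tau_{j-1}}).
\end{align*}
Hence \eqref{goal} for $j\le k$ implies
\begin{align}
\|g*\kappa_k-P\phi_{\tau_k}\|_1\le10n^2\sum_{j\ge0}\epsilon_j\le\eta/10. \label{inv}
\end{align}

\textbf{Step 2: Stages and experiments.} A start-up phase, without ES, finds $q_0$. It is followed by stages $k=0,1,\dots$. Stage $k$ runs the ES loop with parameters $(W_k,h_k)$ and searches for $q_{k+1}$. Its command $w_k$ is zero outside the stage and contributes $\kappa_k*w_k$ to $\dot u$.

The rest of the input comes from experiments, performed one at a time. A \emph{test signal} is a Lipschitz function $r:\mathbb{R}\to\mathbb{R}^m$ supported in some interval $[0,T_r]$. An experiment adds a time shift of a test signal to $u$ during start-up, and to $\dot u$ during a stage. Assumption \ref{A3} gives the known bounds
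\begin{align}
\|g*r\|_\infty\le L\|r\|_\infty,\quad \mathrm{Lip}(g*r)\le L\,\mathrm{Lip}(r),\quad |(g*r)(t)|\le\frac{L\|r\|_\infty}{1+t-T_r}\ \ (t\ge T_r). \label{apriori}
\end{align}
The last bound also holds with $\dot r$ in place of $r$.

Number all experiments consecutively by $i=1,2,\dots$. The $i$th is declared finished once its measurements are complete, at least one time unit has passed, and \eqref{apriori} guarantees that its contribution to $\dot\theta$ stays below $2^{-i}$ in norm. For a start-up experiment we require the same of its contribution to $\theta$. Thus all finished experiments together contribute at most $1$ to $|\dot\theta|$. A new stage begins only when no experiment is in progress.

The purpose of the experiments is to produce readings. A \emph{reading of accuracy $\epsilon$} for a test signal $r$ and a time $T$ is a number $Z$ such that
\begin{align}
X-\epsilon\le Z\le QX+\epsilon,\qquad X=|(g*r)(T)|. \label{reading}
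\end{align}

\textbf{Step 3: Readings at start-up.} Add $\lambda r$ to $u$, where $\lambda=5L^2/\epsilon_0$, and measure $y$ at time $T$ after the launch. At that time $|\tilde\theta-\lambda(g*r)(T)|\le2L+1\le3L$. By \eqref{quad} and Assumption \ref{A2},
$|\tilde\theta|\le\sqrt{2L(y+L)}\le L|\tilde\theta|+2L$. Therefore $Z=\sqrt{2L(y+L)}/\lambda$ satisfies
\begin{align}
X-\epsilon_0\le Z\le LX+\epsilon_0, \label{read0}
\end{align}
and is a reading of accuracy $\epsilon_0$.

\textbf{Step 4: Tracking within a stage.} In Steps 4--6 we assume \eqref{goal} for $j\le k$, consider stage $k$, and write $a,W,h$ for $a_k,W_k,h_k$. Call a test signal \emph{safe} if
\begin{align}
[r]:=\sup_{0\le t-s\le h}\Big|\int_s^tg*r\Big|\le\frac{\mu a}2.
\end{align}
Step 6 will ensure that only safe signals are applied.

Every stage ends with an idle step. Since $\tau_j\le h_j$, the signals $\phi_{\tau_j}*w_j$ with $j<k$ vanish during stage $k$. Let $z$ be the shifted response $g*r$ of the experiment in progress, or zero if there is none. From \eqref{par} and \eqref{inv},
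\begin{align}
|\dot\theta-P\phi_{\tau_k}*w_k-z|\le L+1+\frac\eta{10}\sum_{j\le k}W_j\le\eta W \label{vel}
\end{align}
almost everywhere in the stage. For any $w$ with $|w|\le W$, the primitive of $w-\phi_\tau*w$ is bounded by $W\tau/2$, so
\begin{align}
\Big|\int_s^t(w-\phi_\tau*w)\Big|\le W\tau. \label{lag}
\end{align}
As $\eta a+KW\tau_k+\mu a/2\le\mu a$, condition \eqref{H} holds throughout the stage with $w=w_k$.

Put $x=P^{-1}\tilde\theta/a$. The command consists of cycles, interrupted at times by an \emph{excursion}: $N_1$ steps with one direction $c$, followed by two idle steps. Excursions and the final idle step begin only when $|x|\le R$. By Lemma \ref{lem_cycle} and the bounds below, a known number of cycles guarantees this, so $x$ need not be measured. By \eqref{onestep} and the choice of $\mu$, we have $|x|\le R+N_1+1$ during an excursion, and
\begin{align}
|x-N_1c|\le R+1\qquad\text{during its idle steps}. \label{offset}
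\end{align}

A stage $k\ge1$ begins with $|x|\le2^{1/3}(R+1)$. Within a cycle, $x$ moves by at most $2N$. By induction over the cycles, each of them starts with $|x|\le B-2N$. Hence $|x|\le B$ at all times, and
\begin{align}
|\tilde\theta|\le KBa_k=2^{-k/3}\qquad\text{throughout stage }k\ge1. \label{stagebound}
\end{align}
Stage $0$ begins with $|\tilde\theta|\le3L$. Each of its cycles starts with $|x|\le3LK/a_0$, so $|\tilde\theta|\le3LK^2+1=48L^3+1$ throughout. In both cases, the bound at the start of a cycle and \eqref{onestep} give $|\theta|\le50L^3$ during that cycle, as Lemma \ref{lem_cycle} requires. The same bound on $\theta$ holds during excursions and idle steps.

\textbf{Step 5: The cost as a displacement sensor.} Let $r$ be safe. Fix a window $[s,t]\subset\mathbb{R}^+$ of length $\ell\in(0,h]$, with time counted from the launch of $r$, and put $\xi=\int_s^tg*r$. Let $\mathcal C$ be a finite $1/N_1$-net of the closed unit ball. For each $c\in\mathcal C$, perform an experiment with $r$ together with an excursion in direction $c$. Time the launch so that the window begins with the second idle step. Let $Y$ be the largest value of $|y(t)-y(s)|/a$ obtained. We claim that
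\begin{align}
|\xi|-\mu W\ell/16\le Y\le Q|\xi|+\mu W\ell/16. \label{gauge}
\end{align}

In the window, $\phi_{\tau_k}*w_k=0$, so \eqref{vel} gives $|\theta(t)-\theta(s)-\xi|\le\eta W\ell$. By the mean value theorem and Assumption \ref{A2},
\begin{align*}
\big|y(t)-y(s)-\nabla J(\bar\theta,s)^T(\theta(t)-\theta(s))\big|\le M\ell
\end{align*}
for some $\bar\theta$ between $\theta(s)$ and $\theta(t)$. By \eqref{H}, $|\bar\theta-\theta(s)|\le a$. Then \eqref{quad} and \eqref{offset} give $|\nabla J(\bar\theta,s)|\le Qa$. Using \eqref{par}, we get
\begin{align}
\big|y(t)-y(s)-\nabla J(\bar\theta,s)^T\xi\big|\le2Q\eta aW\ell=\mu aW\ell/16. \label{slope}
\end{align}
This proves the upper bound in \eqref{gauge}.

For the lower bound, suppose $\xi\ne0$ and put $v=\xi/|\xi|$. Some $c\in\mathcal C$ lies within $1/N_1$ of $P^{-1}v/K$. In the corresponding experiment, \eqref{offset} yields
$|\bar\theta-\theta^*(s)-(N_1a/K)v|\le K(R+3)a$.
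Assumption \ref{A1}, applied at $\theta^*(s)+(N_1a/K)v$, gives
\begin{align*}
v^T\nabla J(\bar\theta,s)\ge\frac{N_1a}{KL}-LK(R+3)a\ge a.
\end{align*}
Together with \eqref{slope}, this proves the claim.

\textbf{Step 6: Safe amplification.} We first show how to check whether a safe signal $r$ may be doubled. By \eqref{apriori}, the seeker can list finitely many windows of length at most $h$ such that $[r]\le\max|\xi|+\mu a/16$. It suffices to take all those with endpoints on a fine enough grid in a long enough interval. The seeker measures $Y$ for each window, and the check \emph{passes} if every $Y\le\mu a/8$. By \eqref{gauge}:
\begin{itemize}
\item if the check passes, then $[r]\le\mu a/4$, so $2r$ is safe;
\item if $[r]\le\mu a/(16Q)$, then the check passes.
\end{itemize}

Now let $r$ be any test signal and $T\ge0$. Put $\epsilon=\epsilon_{k+1}$ and $\lambda=W/\epsilon$. Choose $i\ge1$ so large that $2^{-i}\lambda r$ is safe by \eqref{apriori}. Check $2^{-i}\lambda r,\ 2^{-i+1}\lambda r,\dots,\lambda r/2$ in turn, and \emph{reject} $r$ at the first failure. Every signal applied in this way is safe.

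If $r$ is not rejected, then $\lambda r$ is safe. Measure $Y$ for $\lambda r$ on $[T,T+\ell]$, where $0<\ell\le h$ and $L\,\mathrm{Lip}(r)\,\ell\le\epsilon/(2Q)$. Then $|\xi|/(\lambda\ell)$ differs from $X$ by at most $\epsilon/(2Q)$. By \eqref{gauge}, $Z=Y/(\lambda\ell)$ is a reading of accuracy $\epsilon_{k+1}$. Finally, $r$ is not rejected if
\begin{align}
[r]\le\frac{\mu a}{16Q\lambda}=3K\tau_k. \label{noreject}
\end{align}

\textbf{Step 7: Certification of a filter.} To find $q_j$, the seeker runs through $\mathcal F$ and accepts the first candidate that passes the finitely many tests below. It uses readings of accuracy $\epsilon_j$, from Step 3 if $j=0$, and from Step 6 in stage $j-1$ otherwise.

For a candidate $q$ supported in $[0,T_q]$, put
\begin{align*}
\Theta=g*q,\qquad P(q)=\int\Theta\chi_j,\qquad E=\Theta-P(q)\psi_j.
\end{align*}
Choose $T\ge\max\{\tau_0,T_q\}$ with $L\|q\|_1/(1+T-T_q)\le\epsilon_j/2$. By Assumption \ref{A3}, $\int_T^\infty|E|\le\epsilon_j/2$. Partition $[0,T]$ into cells on which $\psi_j$ is constant, each of length at most $\ell_0$, where $L\,\mathrm{Lip}(q)\,\ell_0T\le\epsilon_j/2$. Let $\Sigma$ be the finite set of functions that equal $1$ or $-1$ on each cell and vanish outside $[0,T]$. On a cell, an entry of $E$ either keeps its sign or is bounded by $L\,\mathrm{Lip}(q)\,\ell_0$. Hence
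\begin{align}
\|E_{il}\|_1\le\max_{\sigma\in\Sigma}\Big|\int\sigma Ee_l\Big|+\epsilon_j\qquad\text{for all }i,l. \label{dual}
\end{align}

For a bounded scalar function $f$ supported in $[0,T]$, let $r[q,f]=q*f(T-\cdot)$. Its columns are test signals, and $(g*r[q,f])(T)=\int\Theta f$. For $\sigma\in\Sigma$, put $f_\sigma=\sigma-(\int\sigma\psi_j)\chi_j$. Then
\begin{align}
|f_\sigma|\le2,\qquad \int\psi_jf_\sigma=0,\qquad \int\Theta f_\sigma=\int\sigma E. \label{null}
\end{align}
All the following tests are read at time $T$, and a rejection counts as a failure.
\begin{itemize}
\item \emph{Shape tests.} For each $\sigma\in\Sigma$, every column of $r[q,f_\sigma]$ must give $Z\le2\epsilon_j$.
\item \emph{Gain tests for $j\ge1$.} Every column of $r[q,\chi_j]-r[q_{j-1},\chi_{j-1}]$ must give $Z\le2\epsilon_j$.
\item \emph{Gain tests for $j=0$.} For each $v$ in a finite $1/(16L^2)$-net of the unit sphere, $r[q,\chi_0]v$ must give $3/4\le Z\le3L/2$.
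\end{itemize}

Suppose that $q$ passes. A reading $Z\le2\epsilon_j$ implies $X\le3\epsilon_j$. Thus \eqref{dual} and \eqref{null} give $\|E\|_1\le4n^2\epsilon_j$. For $j\ge1$, the gain tests give $|P(q)-P_{j-1}|\le3n\epsilon_j$. For $j=0$, \eqref{read0} gives $1/(2L)\le|P(q)v|\le2L$ on the net. It follows that $|P(q)|\le3L$, and that $|P(q)v|\ge1/(2L)-3/(16L)\ge1/K$ for every unit vector $v$. An accepted filter therefore satisfies \eqref{goal}.

\textbf{Step 8: Termination of each search.} This is the only step that uses the minimum-phase property and the absence of dead time. Put $P_{-1}=I$. For any $\delta>0$, Lemma \ref{lem_inverse} provides $q\in\mathcal F$ with
\begin{align}
\|\Theta-P_{j-1}\psi_j\|_1\le\delta. \label{good}
\end{align}
We show that $q$ passes if $\delta$ is small. By \eqref{null} and \eqref{good}, every shape test has $X\le2\delta$, and $|P(q)-P_{j-1}|\le\delta$. For $\delta\le\epsilon_j/(2Q)$, all readings then lie in the required ranges, by \eqref{reading} and \eqref{read0}.

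It remains to verify \eqref{noreject} when $j=k+1\ge1$. By \eqref{goal} and \eqref{good}, the numbers $|P_k|$, $\|g*q_k\|_1$ and $\|\Theta\|_1$ are at most $K$. A gain test therefore has
\begin{align*}
[r]\le\|g*r\|_1\le K(\|\chi_{k+1}\|_1+\|\chi_k\|_1)\le3K\tau_k.
\end{align*}
For a shape test, $g*r$ is uniformly within $2\delta$ of a column of $P_k\psi_{k+1}*f_\sigma(T-\cdot)$. The primitive of $\psi_{k+1}$ is a triangle of height $1/2$ and base $\tau_k$, with $L^1$ norm $\tau_k/4$. Hence the integral of $\psi_{k+1}*f_\sigma(T-\cdot)$ over any interval is at most $\tau_k$ in modulus. This gives $[r]\le K\tau_k+2\delta h_k\le3K\tau_k$ for $\delta\le K\tau_k/h_k$.

Each candidate requires finitely many experiments, so each search ends. By induction, every stage is reached and \eqref{goal} holds for all $j$.

\textbf{Step 9: Input growth and convergence to the optimum.} We claim that $|u|+|\dot u|$ has a known bound that depends on the list of experiments and stages begun so far, but not on their timing. This is clear for $\dot u$ and for the contributions of the experiments to $u$. Stage $k$ contributes $\kappa_k*S_k$ to $u$, where $S_k(t)=\int_0^tw_k$.

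Suppose that $S_0,\dots,S_{k-1}$ have known bounds. Since $|\theta|\le50L^3$, equation \eqref{plant} gives a known bound $B_1$ on $g*\kappa_k*S_k$ during stage $k$. By \eqref{inv} and \eqref{lag},
\begin{align*}
|PS_k(t)|\le B_1+KW_k\tau_k+\frac{\eta}{10}\sup_{[0,t]}|S_k|.
\end{align*}
As $K\eta/10\le1/2$, we obtain $|S_k|\le2K(B_1+KW_k\tau_k)$, which proves the claim.

The seeker postpones each new experiment or stage until $\Gamma(t)$ exceeds the bound for the enlarged list. In the meantime it keeps running cycles, or applies no input if it is in start-up. Each wait is finite, and none of the estimates above depends on its length. This enforces $|u|+|\dot u|\le\Gamma$.

Every stage lasts a finite time, and at least one time unit. The stage index therefore tends to infinity with $t$, and \eqref{stagebound} gives $\tilde\theta(t)\to0$. Convergence of the output follows from \eqref{quad}.
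\end{proof}

\begin{remark}
The bound \eqref{stagebound} does not use Step 8. It holds for every actuator that satisfies Assumption \ref{A3}, in every stage $k\ge1$ that is reached. If a later search never ends, the seeker keeps the accuracy that it has certified. The error bound is of order $1/W_k$ and the probing frequency is of order $W_k^2$, which is the scaling of the exponential design of \cite{YDK} with $p=1$.
\end{remark}

\section{Prescribed-Rate ES Design}\label{sec_rate}

When the actuator is known, the filters can be computed in advance. If the size of the input is also unrestricted, each stage can treat the effects of all earlier stages as drift, and the minimum-phase property is no longer needed.

\begin{theorem}\label{thm_rate}
Let $g$ satisfy Assumption \ref{A3} and have no dead time. Let $\rho:\mathbb{R}^+\to(0,\infty)$ be nonincreasing. There is a seeker, depending only on $g,L,M$ and $\rho$, such that under Assumptions \ref{A1} and \ref{A2},
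\begin{align}
|\theta(t)-\theta^*(t)|\le\rho(t)\qquad\text{for all }t\ge1.
\end{align}
\end{theorem}

\begin{proof}
\textbf{Step 1: Parameters.} Take $\mu=\mu_0$, $\beta$ and $R$ from Lemma \ref{lem_cycle}. Stage $k$ occupies $[k,k+1]$ and consists of cycles only. Its command $w_k$ is zero at other times, and $\dot u=\sum_kq_k*w_k$. Put $a_k=\min\{1,\rho(k+2)\}/(R+2N)$. Recursively choose $W_k$ so large that
\begin{align*}
L+L\sum_{j<k}\|q_j\|_1W_j\le\mu W_k/3,\qquad M\le W_ka_k,
\end{align*}
and so that the number of cycles $W_k/(Na_k)$ is an integer not less than $2L/(\beta a_k)$. Put $h_k=a_k/W_k$ and $\tau_k=\mu h_k/3$. By Lemma \ref{lem_inverse}, choose $q_k\in\mathcal F$ with $\int_0^1|g*q_k-\phi_{\tau_k}I|\le\mu/3$.

\textbf{Step 2: Verification of \eqref{H}.} On $[k,k+1]$, the disturbance and the earlier stages contribute at most $\mu W_k/3$ to $|\dot\theta|$. The error of the current filter contributes at most the same amount, because only lags in $[0,1]$ occur. With \eqref{lag}, this gives \eqref{H} with $P=I$.

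\textbf{Step 3: Convergence to the optimum.} Suppose that $|\tilde\theta(k)|\le2L$, which is true for $k=0$. Lemma \ref{lem_cycle}, applied cycle by cycle, gives
\begin{align*}
|\tilde\theta(t)|\le\max\{|\tilde\theta(k)|,Ra_k\}+2Na_k\le2L+1\quad\text{on }[k,k+1],\qquad |\tilde\theta(k+1)|\le Ra_k\le1.
\end{align*}
In particular $|\theta|\le50L^3$, and the induction continues. For $k\ge1$ and $t\in[k,k+1]$, we obtain $|\tilde\theta(t)|\le(R+2N)a_{k-1}\le\rho(k+1)\le\rho(t)$.
\end{proof}

\section{Limits of Perfect Tracking}\label{sec_limits}

The obstructions already appear in the simplest case,
\begin{align}
\theta_0=0,\qquad J(\theta,t)=\tfrac12|\theta-\theta^*(t)|^2. \label{simple}
\end{align}
Assumptions \ref{A1} and \ref{A2} then hold whenever $\|\theta^*\|_\infty$ and $\mathrm{Lip}(\theta^*)$ are at most $\delta_L=1/(51L^3)$. An \emph{informed controller} is any causal map from $\theta^*$ to a locally bounded Borel input $u$. It may depend on $g$. Every seeker, closed around \eqref{simple}, defines such a map.

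\begin{theorem}\label{thm_nec}
Let $g$ satisfy Assumption \ref{A3}, let $\theta_0=0$, and let $\delta>0$. Suppose that an informed controller achieves perfect tracking for every smooth $\theta^*$ with $|\theta^*|+|\dot\theta^*|+|\ddot\theta^*|\le\delta$. Then $g$ has no dead time. If, in addition, $u(t)=o(t)$ for each such $\theta^*$, then $g$ is minimum phase.
\end{theorem}

\begin{proof}
The bumps $b$ below are scaled so that the optima constructed satisfy the bound $\delta$.

\textbf{Step 1: Dead time.} Suppose that $g$ has dead time. Let $p<n$ be the largest order of a minor that is not delayed, where the minor of order zero is the unit mass at the origin. Fix such a minor and a row $i$ outside it. Border the minor with row $i$ and any column of $g$. The resulting determinant is zero or, up to sign, a minor of order $p+1$, so it is delayed. Expanding along the added column gives a row vector $\nu$ of finite measures such that $\nu_i$ is not delayed and $\nu*g$ vanishes on some interval $[0,2D)$.

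Choose a smooth $b$ supported in $(0,2D)$ with $b_0=(\nu_i*b)(D)\ne0$. Let
\begin{align*}
\theta^*(t)=\sum_{j\ge0}\sigma_j\,b(t-2jD)\,e_i,\qquad \sigma_j=\pm1,\qquad t_j=(2j+1)D.
\end{align*}
The value $(\nu*\theta)(t_j)$ depends only on the input up to time $t_j-2D$, and hence only on $\sigma_0,\dots,\sigma_{j-1}$. The value $(\nu*\theta^*)(t_j)$ equals $\sigma_jb_0$ plus a function of those signs. We can thus choose the signs recursively so that $|(\nu*\tilde\theta)(t_j)|\ge|b_0|$ for all $j$. But $\tilde\theta\to0$ implies $\nu*\tilde\theta\to0$ by dominated convergence, a contradiction.

\textbf{Step 2: Zeros in the open right half-plane.} Assume now that $u(t)=o(t)$. Suppose that $vG(s_0)=0$ for a complex row vector $v$ with $v_i\ne0$, and first let $\mathrm{Re}\,s_0>0$. Choose $T\ge1$ with $|e^{-s_0T}|\le1/3$, and a smooth $b$ supported in $(0,1)$ with $b_0=v_i\int e^{-s_0t}b(t)\,dt\ne0$. Put
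\begin{align*}
\theta^*(t)=\sum_{j\ge0}\sigma_j\,b(t-jT)\,e_i,\qquad A_j(f)=\int_{jT}^\infty e^{-s_0(t-jT)}vf(t)\,dt.
\end{align*}
Then $|A_j(\theta^*)-\sigma_jb_0|\le|b_0|/2$. The Laplace transform of $v\theta$ vanishes at $s_0$, so
\begin{align*}
A_j(\theta)=-\int_0^{jT}e^{-s_0(t-jT)}v\theta(t)\,dt,
\end{align*}
which depends only on $\sigma_0,\dots,\sigma_{j-1}$. Choose $\sigma_j$ with $|A_j(\theta)-\sigma_jb_0|\ge|b_0|$. Then $|A_j(\tilde\theta)|\ge|b_0|/2$ for all $j$, which contradicts $\tilde\theta\to0$.

\textbf{Step 3: Zeros on the imaginary axis.} Let $s_0=\mathrm{i}\omega$, and let $\theta^*$ be a small nonzero multiple of $\cos(\omega t)e_i$. Perfect tracking implies that $T^{-1}\int_0^Te^{-s_0t}v\theta(t)\,dt$ has a nonzero limit. On the other hand, Fubini's theorem and $vG(s_0)=0$ give
\begin{align*}
\int_0^Te^{-s_0t}v\theta(t)\,dt=-\int_0^Te^{-s_0t}\Big(\int_{(T-t,\infty)}e^{-s_0\tau}v\,g(d\tau)\Big)u(t)\,dt.
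\end{align*}
By Assumption \ref{A3}, the right-hand side is at most $L|v|\sup_{[0,T]}|u|=o(T)$ in modulus. This is a contradiction.
\end{proof}

Theorems \ref{thm_main} and \ref{thm_nec} together give the announced characterization.

\begin{corollary}
Let $\Gamma$ be as in Theorem \ref{thm_main}, with $\Gamma(t)=o(t)$. For an actuator satisfying Assumption \ref{A3}, the following are equivalent:
\begin{itemize}
\item It is minimum phase and has no dead time.
\item The seeker of Theorem \ref{thm_main} tracks perfectly whenever Assumptions \ref{A1} and \ref{A2} hold.
\item For $\theta_0=0$, some informed controller tracks perfectly, with $u(t)=o(t)$, every smooth $\theta^*$ such that $|\theta^*|+|\dot\theta^*|+|\ddot\theta^*|\le\delta_L$.
\end{itemize}
\end{corollary}

Theorem \ref{thm_main} states no rate. The next result shows that none can be stated, even with unrestricted inputs and with a constant that depends on the plant.

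\begin{theorem}\label{thm_norate}
Let $n=m=1$ and $L\ge3$. For every seeker and every positive function $\rho$ with $\rho(t)\to0$, there is a plant of the form \eqref{simple} that satisfies Assumptions \ref{A1}--\ref{A3}, whose actuator is minimum phase and has no dead time, and for which
\begin{align}
\limsup_{t\to\infty}|\tilde\theta(t)|/\rho(t)=\infty.
\end{align}
\end{theorem}

\begin{proof}
\textbf{Step 1: Histories.} We use actuators with densities, in the Banach space with norm $\|f\|_*=\int(1+t)|f(t)|\,dt$. A \emph{history} is a pair $(u,\tilde\theta)$ on an interval $[0,T]$ in which $u$ is the response of the seeker to $y=\tilde\theta^2/2$. A density $f$ \emph{explains} the history if the sup norm and the Lipschitz constant of $f*u-\tilde\theta$ on $[0,T]$ are less than $\delta_L$. If also $\|f\|_*\le3$, the history is then the closed-loop solution for the actuator $f$ and the optimum $f*u-\tilde\theta$. Since $u$ is Lipschitz and $u(0)=0$, the densities that explain a given history form an open set.

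We construct histories on intervals $[0,T_j]$, each extending the previous one, and nested closed balls $\mathcal B_j$ whose elements all explain the $j$th history. The center $g_j$ of $\mathcal B_j$ will be a finite convolution of exponential probability densities. Start with $T_0=0$, $u(0)=\tilde\theta(0)=0$, and the ball of radius $1$ about $g_0(t)=e^{-t}$. Its elements have $\|f\|_*\le3$.

\textbf{Step 2: A late error.} Choose $D>0$ so small that $f=g_j(\cdot-D)$ is interior to $\mathcal B_j$. Let $\theta^*=f*u-\tilde\theta$ on $[0,T_j]$, continued as a constant. Choose a smooth $b$ supported in $(0,D)$ with $b(D/2)>0$. Take it so small that adding any shift of $\pm b$ to $\theta^*$ keeps the sup norm and the Lipschitz constant below $\delta_L$. Choose $T\ge T_j+1$ such that $T_{j+1}=T+D/2$ satisfies $(j+1)\rho(T_{j+1})\le b(D/2)$.

Run the seeker with the actuator $f$ and the two optima $\theta^*\pm b(\cdot-T)$. Both runs extend the history and agree up to time $T$. Because of the delay $D$, they have the same $\theta(T_{j+1})$. One of them therefore has
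\begin{align}
|\tilde\theta(T_{j+1})|\ge(j+1)\rho(T_{j+1}). \label{late}
\end{align}
This run on $[0,T_{j+1}]$ is the new history, and $f$ explains it.

\textbf{Step 3: Removing the delay.} The probability density with transform $(1+Ds/l)^{-l}$ has mean $D$ and variance $D^2/l$. Its convolution with $g_j$ therefore tends to $f$ in $\|\cdot\|_*$ as the integer $l$ tends to infinity. For large $l$, this convolution is interior to $\mathcal B_j$ and explains the new history. Take it as $g_{j+1}$. It is positive on $(0,\infty)$, and its transform has no zeros. We can thus choose a closed ball $\mathcal B_{j+1}\subset\mathcal B_j$ about it, of positive radius at most $2^{-j-1}$, whose elements
\begin{itemize}
\item explain the new history,
\item have a positive integral over $[0,1/(j+1)]$, and
\item have transforms with no zero in $\{\mathrm{Re}\,s\ge0,\ |s|\le j+1\}$.
\end{itemize}

\textbf{Step 4: The limit plant.} The balls have a common point $g$. It satisfies Assumption \ref{A3}, is minimum phase, and has no dead time. It explains every history, so their union is the closed-loop solution for $g$ and the admissible optimum $g*u-\tilde\theta$. The conclusion follows from \eqref{late}.
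\end{proof}

\section{Examples}\label{sec_ex}

The transform of a delayed measure decays exponentially along the positive real axis, which no nonzero rational function does. Theorem \ref{thm_main} therefore covers every proper, stable, minimum-phase rational $G$, once $L$ is large enough. The order, the relative degrees and the coupling between channels are arbitrary. The theorem also covers recirculation, $G(s)=1/(1-\alpha e^{-Ds})$ with $|\alpha|<1$, which has an internal delay but no dead time. By Theorem \ref{thm_nec}, a transport delay $G(s)=e^{-Ds}$ with $D>0$ rules out perfect tracking.

Next, consider the diffusion actuator studied in \cite{FKKO}, now with unknown coefficients $\alpha>0$ and $b\ne0$:
\begin{align}
v_t=\alpha v_{xx},\qquad v_x(0,t)=0,\qquad v(1,t)=u(t),\qquad \theta(t)=b\,v(0,t),\qquad v(x,0)=0.
\end{align}
Here $G(s)=b/\cosh\sqrt{s/\alpha}$, and $g/b$ is a probability density with mean $1/(2\alpha)$. Assumption \ref{A3} holds if $L\ge|b|(1+1/(2\alpha))$. The function $G$ has no zeros and decays more slowly than any exponential on the positive real axis. Theorem \ref{thm_main} thus applies, although the relative degree is infinite and the phase lag is unbounded.

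This example also shows that $\Gamma$ cannot be bounded in Theorem \ref{thm_main}. The density $g$ is smooth, is flat at the origin, and has an integrable second derivative. A bounded input therefore gives a bounded $\ddot\theta$, and then the error cannot tend to zero when $\theta^*$ is a triangular wave.

\section{Conclusion}\label{sec_conc}

Under Assumptions \ref{A1}--\ref{A3}, perfect tracking with sublinearly growing inputs is possible exactly when the actuator is minimum phase and has no dead time. In that case one seeker achieves it from cost measurements alone, so neither a model nor direct observation of the optimum enlarges the class. A model with unrestricted inputs permits any convergence rate, while no rate holds over the whole class without one. Measurement noise, sensor dynamics and nonlinear actuators are not treated here. It would also be useful to replace the exhaustive search by an efficient one on narrower classes of actuators.

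\section*{Appendix}
\subsection{Additional Lemmas}

\begin{lemma}\label{lem_inverse}
Let $g$ have no dead time, let $F\in L^1(\mathbb{R}^+;\mathbb{R}^{n\times n})$, and let $\delta>0$. There is $q\in\mathcal F$ with $\int_0^1|g*q-F|\le\delta$. If $g$ is also minimum phase, there is $q\in\mathcal F$ with $\|g*q-F\|_1\le\delta$.
\end{lemma}

\begin{proof}
For each set $S$ of $n$ columns, let $g_S=gC_S$ be the corresponding square submatrix, where $C_S$ is a constant selection matrix. The sums $\sum_S\det(g_S)*f_S$ with $f_S\in L^1(\mathbb{R}^+)$ form an ideal $\mathcal I$. Some minor $\nu=\det g_S$ is not delayed. Its convolution with the indicator of $[0,D]$ equals $\nu([0,t])$ for $t\le D$, so it does not vanish almost everywhere on $[0,D]$.

If $g$ is minimum phase, the choice $f_S(t)=e^{-t}$ for one $S$ at a time shows that the transforms of $\mathcal I$ have no common zero with $\mathrm{Re}\,s\ge0$. Then $\mathcal I$ is dense by Theorem \ref{thm_nyman}. Without the minimum-phase property, that theorem still applies to the sum of $\mathcal I$ and the ideal of functions vanishing on $[0,1]$. Hence the restrictions of $\mathcal I$ are dense in $L^1[0,1]$.

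Approximate each entry $F_{il}$ by an element of $\mathcal I$, in the relevant norm. Taking real parts, we may assume that the $f_S$ are real. The filter $k_{il}=\sum_SC_S\operatorname{adj}(g_S)*f_S$ satisfies $g*k_{il}=\big(\sum_S\det(g_S)*f_S\big)I$. Therefore $g*\sum_{i,l}k_{il}e_ie_l^T$ approximates $F$. The lemma follows because $\mathcal F$ is dense and convolution with $g$ is bounded on $L^1$.
\end{proof}

\begin{lemma}\label{lem_cycle}
Let $K=4L$. There are $\mu_0,\beta\in(0,1)$ and $R\ge1$, depending only on $n$ and $L$, with the following property. Let Assumptions \ref{A1} and \ref{A2} hold, and let
\begin{align*}
|P|\le K,\quad |P^{-1}|\le K,\quad \mu\le\mu_0,\quad L\le\mu W,\quad M\le Wa,\quad x=P^{-1}\tilde\theta/a.
\end{align*}
If \eqref{H} holds in a step with direction $c$, then for $s\le t$ in that step,
\begin{align}
|x(t)-x(s)-c\,(t-s)/h|\le2K\mu\le1. \label{onestep}
\end{align}
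If \eqref{H} and $|\theta|\le50L^3$ hold throughout a cycle, the values $x$ and $x^+$ at its start and end satisfy $|x^+|\le\max\{|x|-\beta,R\}$.
\end{lemma}

\begin{proof}
Put $\Lambda=LK^2$ and $C=2nLN(K+1)^2$, and define
\begin{align*}
\beta=\frac1{16\Lambda^2},\qquad \mu_0=\min\Big\{\frac1{4\Lambda C},\frac{\beta}{2NK}\Big\},\qquad R=2+\max\Big\{4\Lambda C,\frac1{4\beta}\Big\}.
\end{align*}
In one step $\theta^*$ moves by at most $Lh\le\mu a$, so \eqref{H} gives \eqref{onestep}. Summing over the cycle \eqref{cycle}, we get $|x^+-x-c|\le2NK\mu\le\beta$, where $c$ is now the last direction. If $|x|\le R-2$, then $|x^+|\le R$. Assume from now on that $|x|>R-2$.

Let $t_0$ be the start of the cycle, and put $\gamma=P^T\nabla J(\theta(t_0),t_0)$. Assumption \ref{A1} and \eqref{quad} give
\begin{align*}
x^T\gamma\ge a|x|^2/\Lambda,\qquad |\gamma|\le\Lambda a|x|.
\end{align*}
During the cycle, $|\theta(t)-\theta(t_0)|\le N(K+1)a$ and $|y(t)-J(\theta(t),t_0)|\le NMh\le Na^2$. Apply the mean value theorem to $J(\cdot,t_0)$ over the step with direction $e_i$. With \eqref{H}, this yields
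\begin{align*}
|\hat\gamma_i-\gamma_i|\le\mu LKa|x|+LN(K+1)^2a+2Na.
\end{align*}
Hence $|\hat\gamma-\gamma|\le Ca(\mu|x|+1)\le a|x|/(2\Lambda)$. It follows that $x^T\hat\gamma\ge a|x|^2/(2\Lambda)$ and $|\hat\gamma|\le2\Lambda a|x|$, so $x^Tc\le-4\beta|x|$. Since $4\beta|x|\ge1$,
\begin{align*}
|x+c|^2\le|x|^2-8\beta|x|+1\le(|x|-2\beta)^2.
\end{align*}
Therefore $|x^+|\le|x|-\beta$.
\end{proof}

\end{document}
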